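\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,bm}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{A Short Convergence Proof for the Evolution Strategy\\ with Directional Gaussian Smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the linear convergence theorem of Zhang, Tran, Lu and Zhang for the evolution strategy with directional Gaussian smoothing (DGS-ES) on smooth, strongly convex functions. Their argument compares a Gauss-Hermite sum with a Gaussian integral, compares the integral with the gradient, and then follows the distance to the minimizer. We view the sum as an expectation in its own right, so that neither comparison is needed. The first-order Taylor inequality bounds its error in one step, and the same inequality gives the decrease of the loss. With two or more nodes, the theorem follows for every smoothing radius, without the quadrature term, and with a limiting error smaller by a factor of at least $128$ times the condition number. An example shows that the new limiting error has the correct order.
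\end{abstract}

\section{Introduction}

Evolution strategies (ES) minimize a loss $F:\R^d\to\R$ using its values alone. The DGS-ES method of Zhang, Tran, Lu and Zhang \cite{ZTLZ} smooths $F$ by a one-dimensional Gaussian along each vector of an orthonormal basis. It computes the $d$ smoothed derivatives by Gauss-Hermite (GH) quadrature and uses them in a gradient step. The main theoretical result of that work \cite[Appendix D, Proposition 2]{ZTLZ} concerns strongly convex losses with a Lipschitz gradient. It says that the loss decays at a linear rate independent of $d$, up to an error of order $d\sigma^2$, where $\sigma$ is the smoothing radius.

The proof in \cite{ZTLZ} imports three estimates: the GH remainder bound, a Gaussian smoothing lemma of Nesterov and Spokoiny, and an upper bound on the gradient of a smooth convex function. The first two are combined to bound the error of the estimator, and again to bound its norm. All of these are then inserted into an expansion of the squared distance to the minimizer, whose cross term is split by Young's inequality. The remainder bound is the most demanding ingredient. For $M$ nodes it involves derivatives of order $2M$, which the hypotheses of the theorem do not provide.

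\textbf{Summary of contributions.} (1) We prove the theorem, with its stated step size and constants, using none of the three imported estimates, no bound on the norm of the estimator, and no splitting of a cross term. The only fact about quadrature that we use is the basic property of the GH rule: it has positive weights and is exact on polynomials of low degree. (2) The shorter argument gives a smaller error bound, which we show to be of optimal order. (3) We show that the remainder bound can fail under the hypotheses of the theorem, so removing it also closes a gap.

\textbf{Related works.} Three lines of work are relevant.
(1) \textit{Analysis of DGS}. The proof in \cite{ZTLZ} is the only one of this statement that we know of. Tran, Du and Zhang \cite{TDZ} later studied strongly convex losses with oscillating noise, and they also describe the quadrature error by the GH remainder.
(2) \textit{Local gradient estimation}. Inserting a Taylor polynomial under an expectation is an old device. It is how Nesterov and Spokoiny prove their lemma for the Gaussian law \cite[Lemma 3]{NS}, and moment conditions on other perturbations appear in \cite{Spall,DJWW}. Bounds for finite differences are collected in \cite{BCCS}. Closest to our treatment is that of Boresta et al.\ \cite[Theorem 3.1]{BCDL}. They discretize the same Gaussian integral by a normalized trapezoidal rule and compare the result directly with the gradient, assuming a Lipschitz Hessian.
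(3) \textit{Inexact gradient descent}. Our descent step is the argument of Polyak \cite{Polyak} in its standard form for inexact gradients; see \cite{FS}, \cite[\S4.3]{AS} and \cite[\S2.1]{PKS}. Combining it with \cite[Proposition 1]{ZTLZ} would already shorten the second half of the original proof, but would retain both the remainder bound and the smoothing lemma. We claim neither the Taylor device nor the descent step as new. Our observation is that the Taylor device applies to the discrete GH law itself, uniformly in $M$, and so replaces both of those estimates.

\section{Black-box optimization with DGS-ES}

Throughout, $\|\cdot\|$ is the Euclidean norm, and $F\in C^{1,1}(\R^d)$ means that $\nabla F$ is $L$-Lipschitz. Integrating $\langle\nabla F(\bm x+s\bm h)-\nabla F(\bm x),\bm h\rangle$ over $s\in[0,1]$ gives the Taylor inequality
\begin{equation}\label{taylor}
\big|F(\bm x+\bm h)-F(\bm x)-\langle\nabla F(\bm x),\bm h\rangle\big|\le\frac L2\|\bm h\|^2 .
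\end{equation}
Strong convexity with parameter $\tau>0$ means that, for all $\bm x,\bm h\in\R^d$,
\begin{equation}\label{sc}
F(\bm x+\bm h)\ge F(\bm x)+\langle\nabla F(\bm x),\bm h\rangle+\frac\tau2\|\bm h\|^2 .
\end{equation}
Together, \eqref{taylor} and \eqref{sc} force $\tau\le L$.

The $M$-point GH rule has as nodes the roots $v_1,\dots,v_M$ of the Hermite polynomial $H_M$. Its weights $w_m$ are positive, and
\begin{equation}\label{exact}
\sum_{m=1}^M w_m\,p(v_m)=\int_\R p(v)\,{\rm e}^{-v^2}dv
\quad\text{for every polynomial $p$ of degree at most $2M-1$};
\end{equation}
see \cite[\S3.4]{Szego}. Given an orthonormal basis $\bm\xi_1,\dots,\bm\xi_d$ and radii $\sigma_1,\dots,\sigma_d\in(0,\sigma]$, the \textbf{DGS estimator} is
\begin{equation}\label{est}
\bm g(\bm x)=\sum_{i=1}^d g_i(\bm x)\,\bm\xi_i,\qquad
g_i(\bm x)=\frac1{\sqrt\pi\,\sigma_i}\sum_{m=1}^M w_m\,F(\bm x+\sqrt2\,\sigma_i v_m\bm\xi_i)\,\sqrt2\,v_m .
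\end{equation}
When every $\sigma_i$ equals $\sigma$, this is $\widetilde\nabla^M_{\sigma,\bm\Xi}[F](\bm x)$ in the notation of \cite{ZTLZ}. The \textbf{DGS-ES iteration} is
\begin{equation}\label{iter}
\bm x_{t+1}=\bm x_t-\lambda\,\bm g(\bm x_t).
\end{equation}
We allow the basis and the radii in $(0,\sigma]$ to change arbitrarily with $t$. This covers every realization of the random perturbations in \cite[Algorithm 1]{ZTLZ}.

The statement in \cite{ZTLZ} contains a constant $C$, which is introduced there through the remainder bound
\begin{equation}\label{rem}
\Big|g_i(\bm x)-\frac1{\sigma_i}\E\big[V F(\bm x+\sigma_iV\bm\xi_i)\big]\Big|
\le C\,\frac{M!\sqrt\pi}{2^M(2M)!}\,\sigma_i^{2M-1},\qquad V\sim\mathcal N(0,1).
\end{equation}
For $M\ge2$ we do not assume \eqref{rem}. It plays a role only in the degenerate case $M=1$, where $\bm g=\bm 0$.

\section{New proof: the quadrature rule as a probability law}

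We bound the error of the estimator in \S\ref{sec:est} and prove the convergence theorem in \S\ref{sec:conv}.

\medskip
{\em {\bf Key idea}: A smoothed derivative is close to the true one because of three moment conditions on the smoothing law. The GH nodes and weights satisfy these conditions themselves, so it does not matter how well they approximate the Gaussian integral.}

\subsection{The error of the DGS estimator}\label{sec:est}

\begin{proposition}\label{p1}
If $F\in C^{1,1}(\R^d)$ and $M\ge2$, then $\|\bm g(\bm x)-\nabla F(\bm x)\|^2\le dL^2\sigma^2$ for every $\bm x\in\R^d$.
\end{proposition}

\textit{Proof.} Let $Z$ take the value $\sqrt2\,v_m$ with probability $w_m/\sqrt\pi$, so that $g_i(\bm x)=\sigma_i^{-1}\E[ZF(\bm x+\sigma_iZ\bm\xi_i)]$. By \eqref{exact}, the moments of $Z$ of orders $0,\dots,2M-1$ are those of $\mathcal N(0,1)$. In particular $\E Z^4=3$ for $M\ge3$, while $Z=\pm1$ for $M=2$. Hence
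\begin{equation}\label{mom}
\E Z=0,\qquad \E Z^2=1,\qquad \E|Z|^3\le\tfrac12\E[Z^2+Z^4]\le2 .
\end{equation}
By \eqref{mom} and \eqref{taylor},
\begin{equation}\label{key}
\begin{aligned}
\big|g_i(\bm x)-\langle\nabla F(\bm x),\bm\xi_i\rangle\big|
&=\frac1{\sigma_i}\Big|\E\Big[Z\big(F(\bm x+\sigma_iZ\bm\xi_i)-F(\bm x)-\sigma_iZ\langle\nabla F(\bm x),\bm\xi_i\rangle\big)\Big]\Big|\\
&\le\frac{L\sigma_i}2\,\E|Z|^3\le L\sigma .
\end{aligned}
\end{equation}
Square and sum over the orthonormal basis. $\square$

\subsection{Linear convergence of DGS-ES}\label{sec:conv}

The following is the theorem of Zhang et al.\ \cite[Proposition 2]{ZTLZ}. Only its last sentence is an addition.

\begin{proposition}\label{p2}
Suppose that $F\in C^{1,1}(\R^d)$ satisfies \eqref{sc} and has minimizer $\bm x^*$. Run \eqref{iter} with $\lambda=1/(8L)$. Then every iterate satisfies
\begin{equation}\label{main}
F(\bm x_t)-F(\bm x^*)\le\frac L2\Big[\delta_\sigma+\Big(1-\frac\tau{16L}\Big)^t\big(\|\bm x_0-\bm x^*\|^2-\delta_\sigma\big)\Big],
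\end{equation}
where, with $C$ as in \eqref{rem},
\[
\delta_\sigma=\Big(\frac{128}{\tau^2}+\frac{16}{\tau L}\Big)L^2d\sigma^2
+\Big(\frac8{\tau^2}+\frac1{2\tau L}\Big)\frac{C^2(M!)^2\pi d}{4^M((2M)!)^2}\,\sigma^2 .
\]
For $M\ge2$, the conclusion holds for every $C\ge0$, whether or not \eqref{rem} is true.
\end{proposition}

\textit{Proof.} Put $\Delta_t=F(\bm x_t)-F(\bm x^*)\ge0$. By \eqref{taylor} at $\bm x^*$, we have $\Delta_0\le\frac L2\|\bm x_0-\bm x^*\|^2$. Minimizing both sides of \eqref{sc} over $\bm h$ gives
\begin{equation}\label{pl}
\|\nabla F(\bm x_t)\|^2\ge2\tau\Delta_t .
\end{equation}
Let $M\ge2$ and write $\bm g=\bm g(\bm x_t)$. We apply \eqref{taylor} with $\lambda L\le1$, and then Proposition \ref{p1} and \eqref{pl}:
\begin{equation}\label{step}
\begin{aligned}
\Delta_{t+1}-\Delta_t
&\le-\lambda\langle\nabla F(\bm x_t),\bm g\rangle+\frac\lambda2\|\bm g\|^2\\
&=\frac\lambda2\|\bm g-\nabla F(\bm x_t)\|^2-\frac\lambda2\|\nabla F(\bm x_t)\|^2
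\;\le\;\frac\lambda2\,dL^2\sigma^2-\lambda\tau\Delta_t .
\end{aligned}
\end{equation}
Set $q=1-\tau/(16L)=1-\lambda\tau/2\in(0,1)$. Since $dL^2\sigma^2\le\tau\cdot\frac L2\delta_\sigma$, we obtain $\Delta_{t+1}\le q\Delta_t+(1-q)\frac L2\delta_\sigma$. By induction,
\begin{equation}\label{final}
\Delta_t\le q^t\,\frac L2\|\bm x_0-\bm x^*\|^2+(1-q^t)\,\frac L2\delta_\sigma ,
\end{equation}
which is \eqref{main}.

The statement in \cite{ZTLZ} does not exclude $M=1$, so we check it too. The only node is $0$, so $\bm g=\bm0$ and $\Delta_t=\Delta_0$. The Gaussian $V$ satisfies \eqref{mom}, so the computation \eqref{key} applies to the expectation in \eqref{rem}. Together with \eqref{rem} at $\bm x_0$, it gives $\|\nabla F(\bm x_0)\|^2\le2d(L^2+C^2\pi/16)\sigma^2\le\tau^2\delta_\sigma$. Then $\Delta_0\le\frac L2\delta_\sigma$ by \eqref{pl}. Thus $\Delta_t$ is at most each of the two numbers averaged in \eqref{final}. $\square$

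\paragraph{A sharper bound.} The constants in \eqref{main} were matched by weakening \eqref{step}. Iterating \eqref{step} as it stands gives, for all $M\ge2$, $\sigma>0$ and $0<\lambda\le1/L$,
\begin{equation}\label{sharp}
\Delta_t\le(1-\lambda\tau)^t\Delta_0+\big(1-(1-\lambda\tau)^t\big)\frac{dL^2\sigma^2}{2\tau}.
\end{equation}
The limiting error in \eqref{main} is at least $64\,dL^3\sigma^2/\tau^2$, which is $128L/\tau$ times that in \eqref{sharp}. The restriction $\sigma<1$, imposed near the end of the proof in \cite{ZTLZ}, is not needed.

\section{Conclusion and discussion}

The convergence theorem for DGS-ES comes down to the two computations \eqref{key} and \eqref{step}. The first applies the Taylor inequality at the quadrature nodes, and the second applies it at the next iterate. For $M\ge2$, the smoothed function never appears.

\textbf{Limitations.} (1) \emph{Local regime.} Like the original theorem, the bound \eqref{sharp} grows with $\sigma$. It does not explain the benefit of a large radius on multimodal losses, which is the subject of \cite{TDZ}. (2) \emph{No gain from more nodes.} The bound does not improve with $M$. Appendix \ref{app} shows that, up to a constant factor, this cannot be avoided on the class considered here.

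\appendix
\section{Additional discussion on the remainder bound and sharpness}\label{app}

This appendix is not used in the proofs above. Let $L>\tau$, $\bm a=(3/5,4/5)$, $\bm b\in\R^2$ and $s_+=\max(s,0)$. Define
\[
f(\bm y)=\frac\tau2\|\bm y\|^2+\frac{L-\tau}2\langle\bm a,\bm y\rangle_+^2-\langle\bm b,\bm y\rangle,\qquad\bm y\in\R^2 .
\]
This function satisfies \eqref{sc}, and its gradient $\tau\bm y+(L-\tau)\langle\bm a,\bm y\rangle_+\bm a-\bm b$ is $L$-Lipschitz. We use the coordinate basis $\bm e_1,\bm e_2$ with both radii equal to $\sigma$. Let $W$ be either $Z$ (with $M\ge2$) or $V$. In both cases $W$ is symmetric and $\E W^2=1$, so
\begin{equation}\label{ex}
\frac1\sigma\E\big[Wf(\sigma W\bm e_i)\big]=\frac{(L-\tau)\sigma}4\,a_i^2\,\E|W|^3-b_i .
\end{equation}

\paragraph{The remainder bound can fail.} Take $\bm b=\bm0$ and $M=3$. Then $Z$ equals $\pm\sqrt3$ with probability $1/6$ each and is $0$ otherwise. Thus $\E|Z|^3=\sqrt3$, whereas $\E|V|^3=\sqrt{8/\pi}$. By \eqref{ex}, the left side of \eqref{rem} at the origin is a positive constant times $\sigma$, while the right side is a constant times $C\sigma^5$. No $C$ independent of $\sigma$ works as $\sigma\to0$.

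\paragraph{The limiting error has the correct order.} Fix $M\ge2$ and $\sigma>0$, and take $b_i=\frac14(L-\tau)\sigma a_i^2\,\E|Z|^3$. By \eqref{ex}, the estimator vanishes at the origin. The unit vector $\bm u=(-4/5,3/5)$ is orthogonal to $\bm a$, and $\langle\bm b,\bm u\rangle=\frac3{125}(L-\tau)\sigma\,\E|Z|^3$. Minimizing $f$ on the line $\R\bm u$ and using $\E|Z|^3\ge(\E Z^2)^{3/2}=1$ gives
\[
f(\bm0)-\min f\ge\frac{\langle\bm b,\bm u\rangle^2}{2\tau}\ge\frac{(L-\tau)^2\sigma^2}{3500\,\tau}.
\]
For $d\ge2$, let $F$ be the sum of $\lfloor d/2\rfloor$ copies of $f$ on disjoint pairs of coordinates, plus $\tau x_d^2/2$ if $d$ is odd. With the coordinate basis and all radii equal to $\sigma$, the iteration started at the origin never moves. Hence
\[
\Delta_t\ge\Big\lfloor\frac d2\Big\rfloor\frac{(L-\tau)^2\sigma^2}{3500\,\tau}\qquad\text{for all }t .
\]
For $L\ge2\tau$, this matches the limiting error in \eqref{sharp} up to an absolute constant.

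\end{document}
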